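# Neural Sampling with Synaptic Delays: An Exponential Fan-In Limit for Exact Inference by Refractory Point Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of neural sampling shows that spiking neurons can sample exactly from a Boltzmann distribution if every spike takes effect instantaneously. We determine how much transmission delay this theory can accommodate. We keep its neuron model (exponential firing intensity, absolute refractory period $\tau$, additive inputs) and allow bounded postsynaptic potentials (PSPs) of any shape and any finite duration. A network is called exact if it produces the correct conditional distribution for all biases and all clamped observations, whatever the firing phases of the clamped neurons. We characterize all exact networks, and we construct one with a positive delay for every Boltzmann distribution. If the interaction graph has maximal degree $\Delta\ge1$, the weights exceed $-\log 2$, and no PSP changes sign, then the largest possible delay lies between $\tau2^{-\Delta-2}$ and $\tau\sqrt{\Delta}\,2^{-\Delta}$. The upper bound holds however weak the nonzero weights are, and a slightly weaker one holds for PSPs that change sign. Auxiliary neurons remove the obstacle by reducing the fan-in: with them, every Boltzmann distribution admits exact inference at delay $\tau/32$.

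## Author Summary

Neurons hear of each other's spikes only after a delay, whereas the standard theory of sampling by spiking networks assumes that they hear at once. We show that the error caused by a delay can be cancelled completely by changing the time course of the synaptic responses. In the standard neuron model, there is only one way to do this for all observations: the synapses onto each neuron must use frequencies that cannot interfere with one another. A delay forces each synapse to occupy a low frequency, and few low frequencies are mutually compatible. Each additional input therefore roughly halves the admissible delay.

## Introduction

Buesing, Bill, Nessler and Maass [1] proved that a network of stochastic refractory neurons can represent a Boltzmann distribution exactly, and that clamping some of its neurons yields the corresponding conditional distribution. Their proof requires each membrane potential to equal a conditional log-odds at every instant. This is achieved by rectangular PSPs that coincide with the presynaptic refractory period. They left open how far further temporal processes of real neurons can be built into the theory.

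Transmission delay is a basic process of this kind. It conflicts directly with the log-odds requirement, since a neuron with delayed inputs does not know the present state of its neighbors. Its consequences have mostly been examined numerically. Jonke, Habenschuss and Maass [2] tested spiking constraint solvers with delays of 0.1 and 1 microseconds. Petrovici et al. [3] identified delay as a source of distortion in neuromorphic samplers, and showed that classification by layered networks can tolerate it. Delays also alter the stationary distributions of stochastic Ising networks [4].

The closest theoretical work is that of Stewart and Sahani [5]. They generalize [1] to count distributions and to a large family of history-dependent intensities, by viewing the sampler as a scan around a point configuration on a circle. We use this viewpoint too. Their theorem gives a sufficient condition for exactness, and its intensities need not arise from fixed, delayed, additive PSPs. To our knowledge, the exact networks with such PSPs have not been characterized before, nor has their largest delay been bounded.

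We first give this characterization. From it we derive a construction with delays and a nearly matching impossibility result, which rests on a connection with Erdős's problem on distinct subset sums [6–8]. We then consider auxiliary neurons and, finally, a weaker notion of exactness for more general neurons. All proofs are given in Methods.

## Results

### Recapitulation of neural sampling

Let $W\neq0$ be a symmetric $K\times K$ matrix with zero diagonal, and let $b\in\mathbb R^K$. The target distribution on $\{0,1\}^K$ is

$$p(\mathbf z)\propto\exp\Big(\sum_{i<k}W_{ki}z_kz_i+\sum_kb_kz_k\Big).\tag{1}$$

The *interaction graph* $\Gamma$ has an edge $e=\{i,k\}$ whenever $W_e:=W_{ki}\ne0$. We write $\Delta_k$ for the degree of $k$, and $\Delta=\max_k\Delta_k$.

As in [1], $z_k(t)=1$ means that neuron $k$ has fired in $(t-\tau,t]$. The neuron cannot fire while $z_k=1$. Otherwise it fires with intensity $\tau^{-1}\exp u_k(t)$, where

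$$u_k(t)=b_k+\sum_{i\ne k}\ \sum_{\text{spikes }t'\text{ of }i}\kappa_{ki}(t-t').\tag{2}$$

The exact sampler of [1] has $\kappa_{ki}=W_{ki}\mathbf 1_{(0,\tau)}$. Here each PSP $\kappa_{ki}$ may be any bounded measurable function that vanishes outside $(0,L)$, for some finite $L$. PSPs that agree almost everywhere are identified. The network has *delay* $d$ if all its PSPs vanish on $(0,d)$. A PSP is *one-signed* if it is nonnegative or nonpositive.

Observations are entered by clamping. A neuron clamped to 0 is silent. A neuron clamped to 1 fires again as soon as it recovers, and hence fires with period $\tau$. Its phase depends on when the clamp was applied, and should not affect the result of inference.

**Definition 1.** *A network is exact for $W$ if the following holds for every $b$, every clamping of a possibly empty set of neurons, and all phases of the neurons clamped to 1. The long-run time-averaged distribution of the free neurons is the conditional distribution of (1) given the clamped values.*

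The PSPs may depend on $W$, but not on $b$ or on the observations. The network of [1] is exact in this sense.

### Characterization of exact networks

Define the *gain* $\psi_{ki}(s)=\exp\kappa_{ki}(\tau s)$ for $0\le s<1$, and extend it with period 1. The *spectrum* of a 1-periodic function is the set of nonzero integers at which its Fourier coefficient does not vanish. We call a family of spectra $(\Lambda_i)$ *dissociated* if $\sum_{i\in A}n_i\neq0$ for every nonempty index set $A$ and all choices $n_i\in\Lambda_i$.

**Theorem 1.** *A network (2) is exact for $W$ if and only if all of the following hold.*

*(i) Every PSP vanishes after time $\tau$, and $\kappa_{ki}(s)=\kappa_{ik}(\tau-s)$ for $0<s<\tau$.*

*(ii) $\int_0^1\psi_{ki}(s)\,ds=e^{W_{ki}}$ for all $i\ne k$.*

*(iii) For every $k$, the spectra of the gains $\psi_{ki}$, $i\neq k$, are dissociated.*

Conditions (ii) and (iii) replace the instantaneous log-odds condition of [1] by an averaged one. They say that, under periodic input, the mean of $e^{u_k}$ over one period equals the conditional odds, whatever the phases of the inputs. The rectangular PSPs of [1] are the case in which all spectra are empty.

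Call a PSP *single-peaked* if on $(0,\tau)$ it is first nondecreasing and then nonincreasing, or the reverse.

**Corollary 1.** *In an exact network, each neuron receives at most one single-peaked PSP that is nonconstant on $(0,\tau)$. In particular, if the delay is positive and all PSPs are single-peaked, then $\Delta=1$.*

### Exact neural sampling with delays

Corollary 1 leaves open the use of PSPs with several pulses. Fix an integer $m\ge2$, and for $r=1,2,\dots$ define the square wave

$$\varphi_r(s)=\mathbf 1\Big\{m^{r-1}s\in\big[-\tfrac1{2m},\tfrac1{2m}\big)+\mathbb Z\Big\}.$$

For each edge $e$, let $n_e$ be the least positive integer with $m^{-n_e}<e^{W_e}$. Assign to $e$ a set $R_e\subseteq\{1,\dots,\chi\}$ of $n_e$ *colors*. For $e=\{i,k\}$ with $i<k$, put

$$\psi_{ki}(s)=c_e+(1-c_e)\prod_{r\in R_e}\varphi_r(s),\qquad \psi_{ik}(s)=\psi_{ki}(-s),\qquad c_e=\frac{e^{W_e}-m^{-n_e}}{1-m^{-n_e}}.\tag{3}$$

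These gains define PSPs on $(0,\tau)$, which we set to zero elsewhere. There are no other synapses. Each PSP takes only the values $0$ and $\log c_e$, and $\log c_e$ has the sign of $W_e$.

**Theorem 2.** *If edges that share a neuron have disjoint color sets, then the network (3) is exact for $W$ and has delay $\tau m^{-\chi}/2$.*

If all weights exceed $-\log2$, we can take $m=2$ and $n_e=1$. By Vizing's theorem, the edges of $\Gamma$ can be properly colored with $\Delta+1$ colors. By König's theorem, $\Delta$ colors suffice if $\Gamma$ is bipartite [9].

For example, take $\tau=20$ ms and three colors. Color 1 is a single pulse from 5 to 15 ms. Color 2 consists of two pulses, starting at 2.5 and 12.5 ms. Color 3 consists of four pulses, the first of which starts at 1.25 ms. All pulses have height $\log(2e^{W_e}-1)$.

**Variation in discrete time.** The discrete time sampler of [1] updates its neurons one after another. The same construction removes this restriction.

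**Corollary 2.** *In the setting of Theorem 2, let $\tau$ be an integer multiple of $m^\chi$. At each integer time, let all neurons that have not fired in the preceding $\tau-1$ steps fire independently, with probabilities $e^{u_k}/(\tau+e^{u_k})$ computed from earlier spikes only. This network is exact for $W$.*

Unlike chromatic Gibbs sampling [10], this rule needs no schedule that tells the neurons when they may update.

### The largest admissible delay

Define the *load* of neuron $k$, and the maximal load, by

$$\ell_k=\sum_{i:\,W_{ki}\ne0}\max\Big\{1,\frac{-W_{ki}}{\log2}\Big\},\qquad \ell=\max_k\ell_k .$$

Every input contributes at least 1 to the load, and strong inhibition contributes more. Our main result is the following.

**Theorem 3.** *Let a network (2) be exact for $W$ with delay $d>0$, and let $\Delta_k\ge1$.*

*(a) If the PSPs onto neuron $k$ are one-signed, then*
$$d\le\tau\sqrt{\Delta_k}\;2^{-\ell_k}.$$

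*(b) Without an assumption on signs, and with $w=\min\{|W_{ki}|:W_{ki}\neq0\}$,*
$$d\le\tau\sqrt{\Delta_k}\;2^{-\Delta_k}\Big(\Delta_k+\log\coth\frac w2\Big).$$

By Theorem 1(i), a delay makes every gain constant on an interval of length $2d/\tau$. For a one-signed PSP of nonzero weight, this forces a positive frequency below $\tau/(2d)$ into the spectrum. By Theorem 1(iii), these $\Delta_k$ frequencies have distinct subset sums, so the largest of them is exponentially large.

Let $d^*(W)$ be the supremum of the delays of exact networks with one-signed PSPs. If all weights exceed $-\log2$, Theorems 2 and 3 give

$$2^{-\Delta-2}\ \le\ \frac{d^*(W)}{\tau}\ \le\ \sqrt\Delta\;2^{-\Delta}.\tag{4}$$

For general weights, take $m=2$ and replace each edge $e$ by $n_e$ parallel edges. The resulting multigraph has maximal degree at most $2\ell$. By Shannon's theorem [11], a multigraph of maximal degree $D$ has a proper edge coloring with at most $3D/2$ colors. Hence

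$$2^{-3\ell-1}\ \le\ \frac{d^*(W)}{\tau}\ \le\ \sqrt\Delta\;2^{-\ell}.\tag{5}$$

For $\tau=20$ ms and one-signed PSPs, a delay of 1 ms rules out exactness as soon as one neuron has six inputs. For 40 fully connected neurons, the size of the first network simulated in [1], the delay would have to be below $2.3\cdot10^{-13}$ s.

### Reducing the fan-in with auxiliary neurons

Theorem 3 applies to the graph on which the network runs. That graph can be changed without changing the distribution of the variables of interest.

**Theorem 4.** *For every $W$ there is a network (2) with at most $12\sum_k\ell_k$ auxiliary neurons, at most three inputs per neuron, one-signed PSPs and delay $\tau/32$, whose original $K$ neurons satisfy the requirement of Definition 1. Neuron $k$ is given the bias $b_k$ plus a constant. These constants and all other parameters are independent of $b$.*

Splitting a variable into strongly coupled copies is a familiar way to sparsify Ising machines [12]. At finite coupling it is in general only approximate. Our proof cancels the error locally, with finite weights.

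### Sampling without clamping, and other neuron models

We finally ask only that the unclamped network sample from (1) for every $b$. The degree is then no longer an obstruction, but dense inhibition still is, for a much wider class of neurons.

A *general network with delay $d$* consists of $K$ neurons with intensities $\tau^{-1}e^{b_k}H_k$. Here $H_k\geq0$ is a bounded measurable function of the ages of the neuron's own spikes in $(t-L,t)$ and of the other neurons' spikes in $(t-L,t-d)$. We require $H_k=1$ if there are no such spikes. This allows relative refractoriness and nonlinear dendrites. Put

$$\rho=\max_{|S|\ge2}\frac{-W(S)}{|S|-1},\qquad W(S)=\sum_{\{i,k\}\subseteq S}W_{ki}.$$

**Theorem 5.** *(a) If $\rho>0$ and a general network with delay $d$ has stationary distribution (1) for every $b$, then $d\le\tau e^{-\rho}$.*

*(b) Suppose that all weights exceed $-\log m$ and that the edges of $\Gamma$ are partitioned into $f$ forests. Give the edges of the $r$-th forest the color $r$. Then the network (3) has delay $\tau m^{-f}/2$ and stationary distribution (1) for every $b$.*

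By Nash-Williams' theorem [9], the least possible $f$ is $\max_{|S|\geq2}\lceil E(S)/(|S|-1)\rceil$, where $E(S)$ counts the edges inside $S$. Suppose that all nonzero weights equal $-w<0$, and let $m=\lfloor e^w\rfloor+1$. The best delay among all general networks then lies between $\tau m^{-f}/2$ and $\tau e^{-w(f-1)}$.

## Discussion

Exact neural sampling does not require instantaneous synapses. For the neurons of [1], however, there is little room. Reciprocal PSPs must be mirror images, the inputs of a neuron must have dissociated spectra, and the delay must be exponentially small in the fan-in. Under Definition 1, no choice of bounded PSPs of finite duration extends the exact theory to both millisecond delays and cortical numbers of inputs of non-negligible weight.

These results concern exact equality of distributions. They do not show that longer delays cause large errors, and so they are compatible with the robustness observed in [3]. The factor of two per input relies on exactness for all phases of the clamped neurons, as Theorem 5(b) shows for trees. We prove no useful bounds on mixing times, and the strong couplings used for Theorem 4 may slow the network considerably. The pulse trains (3) are better suited to programmable hardware than to models of biological synapses.

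Two questions remain open. The first is the factor of order $\sqrt\Delta$ in (4), which is inherited from the lower bounds for distinct subset sums [7,8]. The second is whether, without clamping, dense networks with weak one-signed PSPs also require exponentially short delays.

## Methods

### Mathematical details

**Notation.** We measure time in units of $\tau$, write $\delta=d/\tau$, and take $L\geq1$ to be an integer. The circle $\mathbb T=\mathbb R/\mathbb Z$ is represented by $[-\frac12,\frac12)$, and $\hat h(n)=\int_{\mathbb T}h(s)e^{-2\pi\mathrm ins}ds$. The logistic function is denoted by $\sigma$.

For fixed $b$, the intensities of the free neurons are bounded. From any history, they all stay silent for a time $L$ with probability bounded away from zero. By Doeblin's coupling argument, the network converges in total variation, uniformly in its initial history, to a unique regime of period 1. This regime is stationary if no neuron is clamped to 1.

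**Details to the characterization.** We begin with a classical fact that underlies Titchmarsh's convolution theorem [13].

**Lemma 1.** *Let $h$ be bounded and measurable, with compact support in $[0,\infty)$, and let $c>0$. If $\int h(y)e^{-xy}dy=O(e^{-cx})$ as $x\to+\infty$, then $h=0$ almost everywhere on $(0,c)$.*

*Proof.* The function $H(x)=\int_0^ch(y)e^{x(c-y)}dy$ is entire and of exponential type. It is bounded on the closed left half-plane and, by the hypothesis, on the positive real axis. The Phragmén–Lindelöf principle bounds it on the two remaining quadrants, so it is constant. It tends to 0 as $x\to-\infty$. Thus $H=0$, and the claim follows from uniqueness of the Laplace transform. ∎

**Lemma 2.** *Every exact network satisfies condition (i).*

*Proof.* Clamp all neurons to 0 except two, labeled 1 and 2. Put $\lambda=e^{b_1}$ and $\varepsilon=e^{b_2}$. For $t\le1$ define

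$$\alpha(t)=e^{\kappa_{21}(1-t)},\qquad\beta(t)=e^{\kappa_{12}(t)},\qquad g=\alpha-\beta,\qquad\Phi(t)=\int_0^t\beta(s)\,ds .$$

We show that $g=0$ almost everywhere on $(-\infty,1)$. On $(0,1)$ this is the mirror condition. On $(-\infty,0)$, where $\beta=1$, it says that $\kappa_{21}$ vanishes after time 1. Since the ordered pair of neurons is arbitrary, this proves (i).

*Step 1: rare spikes of neuron 2.* Consider neuron 1 alone, with intensity $\lambda\beta(t)$ when it is not refractory, and stationary up to time 0. Call $r$ a recovery time if the neuron fired at $r-1$. For $t<1$ let

$$q(t)=\mathbb E\Big[\mathbf 1\{z_1(t)=0\}\prod_{\text{recovery times }r\le t}\alpha(r)\Big].$$

We claim that in the stationary two-neuron network

$$\lim_{\varepsilon\to0}\varepsilon^{-1}\,\mathbb P\big(\mathbf z=(0,1)\big)=\int_0^1q(t)\,dt.\tag{6}$$

The event $z_2=1$ is caused by a unique spike, of some age $t\in[0,1)$. Shift this spike to time 0. By stationarity and the definition of the intensity,

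$$\mathbb P\big(\mathbf z=(0,1)\big)=\int_0^1\mathbb E\Big[(1-z_2(0-))\,e^{u_2(0)}\,\pi_t\Big]dt,$$

where $\pi_t$ is the probability that $z_1(t)=0$, given the history and a spike of neuron 2 at time 0. After division by $\varepsilon$, the bracket is a bounded function of the history on $(-L,0)$ that does not depend on $\varepsilon$.

The law of this history converges in total variation to that of neuron 1 alone. Indeed, neuron 2 is silent on $(-T,0)$ with probability $1-O(\varepsilon T)$, and neuron 1 forgets its initial history as $T\to\infty$. Finally, if $z_1(t)=0$ and $0<t<1$, then the recovery times $r\le t$ correspond exactly to the spikes before time 0. The product of the $\alpha(r)$ then equals $e^{u_2(0)}/\varepsilon$. This proves (6).

By exactness, the limit in (6) is $1/(1+\lambda)$. With $v_\lambda=(1+\lambda)q-1$ we obtain

$$\int_0^1v_\lambda(t)\,dt=0\qquad\text{for all }\lambda>0.\tag{7}$$

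*Step 2: analytic continuation.* Decomposing according to the last recovery time, and using $\beta(r-1)=1$ for $r<1$, gives

$$q(t)=\lambda\int_{-\infty}^tq(r-1)\,\alpha(r)\,e^{-\lambda(\Phi(t)-\Phi(r))}dr .$$

Since $\lambda\int_{-\infty}^t\beta(r)e^{-\lambda(\Phi(t)-\Phi(r))}dr=1$, it follows that

$$v_\lambda(t)=\lambda\int_{-\infty}^te^{-\lambda(\Phi(t)-\Phi(r))}\big[g(r)+\alpha(r)v_\lambda(r-1)\big]dr.\tag{8}$$

Both $g$ and $v_\lambda$ vanish for $t\le1-L$. Therefore (8) can be solved in $L$ steps of unit length. The solution is a finite sum of iterated integrals over bounded sets, and is entire in $\lambda$. So (7) and (8) also hold for $\lambda=-x$ with $x\geq1$.

*Step 3: growth.* Suppose that $g$ is not zero almost everywhere, and let $t_0\in[1-L,1)$ be the left end of its essential support. By (8), $v_{-x}=0$ up to time $t_0$. Induction over unit intervals then gives

$$|v_{-x}(t)|\le Cx^Le^{x(\Phi(t)-\Phi(t_0))}\qquad(t<1).$$

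Choose $t_1$ with $\max\{t_0,0\}<t_1<1$, and put

$$\eta=\min\{\inf\beta,\ \Phi(1)-\Phi(t_1),\ \Phi(t_1)-\Phi(t_0)\}>0 .$$

Insert (8) into (7) and divide by $-xe^{x(\Phi(1)-\Phi(t_0))}$. The term containing $v_{-x}(r-1)$ is $O(x^Le^{-\eta x})$, because $\Phi(r)-\Phi(r-1)\ge\eta$. In the term containing $g$, the region where $t\le t_1$ or $r\ge t_1$ contributes $O(e^{-\eta x})$. The remaining region is a rectangle, so

$$\int_{t_1}^1e^{-x(\Phi(1)-\Phi(t))}dt\ \cdot\int_{t_0}^{t_1}e^{-x(\Phi(r)-\Phi(t_0))}g(r)\,dr=O(x^Le^{-\eta x}).$$

The first factor is at least a positive constant times $1/x$. Hence the second is $O(e^{-\eta x/2})$. Make the bi-Lipschitz substitution $y=\Phi(r)-\Phi(t_0)$. Lemma 1 then shows that $g$ vanishes almost everywhere on an interval immediately to the right of $t_0$. This contradicts the choice of $t_0$. ∎

Now assume (i), so that $\psi_{ki}(s)=\psi_{ik}(-s)$. Let $C$ be the set of neurons clamped to 1, with phases $\theta_i\in\mathbb T$. We describe the free neurons by the configuration $\omega=\{(k,\theta_k):k\in S\}$. Here $S$ is the set of active free neurons, and $\theta_k$ is the last spike time of $k$ modulo 1. Define

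$$Q(\omega)=\prod_{k\in S}e^{b_k}\prod_{\substack{\{i,k\}\subseteq S\cup C\\ \{i,k\}\cap S\neq\emptyset}}\psi_{ki}(\theta_k-\theta_i).\tag{9}$$

Densities refer to counting measure on $S$ and Lebesgue measure on the phases. The next lemma is essentially the pairwise case of the circle representation in [5]. We include a direct proof.

**Lemma 3.** *Under (i), the density proportional to $Q$ is invariant at all times.*

*Proof.* A spike of $k$ at time $s$ adds the pair $(k,s)$ to the configuration, and a recovery at time $s$ removes it. An inactive free neuron $k$ fires at rate

$$R_k(\omega,s)=Q(\omega\cup\{(k,s)\})/Q(\omega).$$

Let $R(\omega,s)$ be the sum of these rates. For $0<h<1$, a path on $[t,t+h]$ is specified by three configurations: the pairs that persist, those that are removed, and those that are added. We use the product of their reference measures. If $\omega_t$ has density $Q$, the path density is the left side of

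$$Q(\omega_t)\prod_{\text{additions}}\frac{Q(\omega_{s+})}{Q(\omega_{s-})}\;e^{-\int_t^{t+h}R(\omega_s,s)ds}
=Q(\omega_{t+h})\prod_{\text{removals}}\frac{Q(\omega_{s-})}{Q(\omega_{s+})}\;e^{-\int_t^{t+h}R(\omega_s,s)ds}.$$

The equality follows by telescoping over all jumps.

Consider the process that starts from $\omega_{t+h}$ and runs backward in time. It inserts $(k,s)$ at rate $R_k$ when $k$ is absent, and deletes each initial pair when time passes its phase. The factor after $Q(\omega_{t+h})$ on the right is the path density of this process, and so it integrates to 1. Hence $\omega_{t+h}$ has density $Q$. ∎

**Lemma 4.** *Finitely many bounded measurable functions $h_i$ on $\mathbb T$ have dissociated spectra if and only if*

$$\int_{\mathbb T}\prod_{i\in A}h_i(t-\theta_i)\,dt=\prod_{i\in A}\hat h_i(0)\qquad\text{for all index sets }A\text{ and all }\theta\in\mathbb T^A.$$

*Proof.* The left side, $F_A(\theta)$, is continuous in $\theta$, because the $h_i$ are bounded and translation is continuous in $L^1$. By Fubini's theorem,

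$$\int_{\mathbb T^A}F_A(\theta)e^{2\pi\mathrm i\,n\cdot\theta}d\theta=\mathbf 1\Big\{\sum_{i\in A}n_i=0\Big\}\prod_{i\in A}\hat h_i(n_i).$$

These coefficients vanish for all $A$ and all $n\ne0$ precisely when the spectra are dissociated. The coefficient at $n=0$ is the stated product. ∎

*Proof of Theorem 1.* By Lemma 4, conditions (ii) and (iii) together are equivalent to

$$\int_{\mathbb T}\prod_{i\in A}\psi_{ki}(t-\theta_i)\,dt=\exp\sum_{i\in A}W_{ki}\qquad\text{for all }k,\ A\not\ni k,\ \theta.\tag{10}$$

An exact network satisfies (i) by Lemma 2. Clamp the neurons of $A$ to 1 with phases $\theta$, and all others except $k$ to 0. By Lemma 3, the odds of $z_k=1$ are $e^{b_k}$ times the left side of (10). Exactness therefore implies (10).

Conversely, assume (i) and (10). By Lemma 3, the probability of the active set $S$ is proportional to the integral of (9) over $\mathbb T^S$. Integrate out the phases one at a time. By (10), each integration replaces all remaining factors that contain this phase by the corresponding constants $e^{W_{ki}}$. The result is the conditional Boltzmann weight of $S$. ∎

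*Proof of Corollary 1.* Let $\psi$ be the gain of a nonconstant single-peaked PSP. One of the sets $\{\psi>\hat\psi(0)\}$ and $\{\psi<\hat\psi(0)\}$ is an arc of length strictly between 0 and 1. Let $P$ be a trigonometric polynomial of degree 1 that is positive inside this arc and negative outside its closure. Then $\int(\psi-\hat\psi(0))P\ne0$, so the spectrum of $\psi$ contains $\pm1$. Two such inputs to one neuron would violate (iii).

If the delay is positive and $W_{ki}\ne0$, then $\psi_{ki}$ equals 1 on an interval but has mean different from 1. It is therefore nonconstant, which gives the second claim. ∎

**Details to the construction.** The square waves have two properties, which their reflections share:

$$\frac1m\sum_{j=0}^{m-1}\varphi_r(s+jm^{-r})=\frac1m,\qquad\varphi_{r'}(s+m^{-r})=\varphi_{r'}(s)\quad\text{for }r'>r.\tag{11}$$

*Proof of Theorem 2.* Consider a product of $n$ square waves of distinct colors, each shifted arbitrarily and possibly reflected. Let $r$ be the smallest color that occurs. Averaging over the shifts $jm^{-r}$ does not change the integral of the product. By (11), it replaces the factor of color $r$ by $1/m$ and leaves the others unchanged. By induction the integral is $m^{-n}$, as in the usual argument for Rademacher functions.

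Now insert (3) into the left side of (10) and expand. Since the colors at neuron $k$ are distinct, the integral is the product of the numbers $c_e+(1-c_e)m^{-n_e}=e^{W_e}$. Thus (10) holds, and (i) holds by definition. All $\varphi_r$ with $r\le\chi$ equal 1 for $|s|<m^{-\chi}/2$, which gives the delay. ∎

*Proof of Corollary 2.* The phases now lie on the grid $\tau^{-1}\mathbb Z/\mathbb Z$. Give the configuration $\omega$ the weight $\tau^{-|S|}Q(\omega)$. The update at step $t$ keeps all pairs whose phase differs from $t/\tau$, and redraws the set of free neurons with phase $t/\tau$.

Since $\psi_{ki}(0)=1$, the conditional law of this set given the kept pairs is a product law, with odds $e^{u_k}/\tau$ for each available neuron. The update is therefore a block Gibbs step, and it preserves the weights. Convergence follows from Doeblin's argument as before. The shifts in (11) preserve the grid, so (10) holds with grid averages in place of integrals. Summing out the phases completes the proof. ∎

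**Details to the bound on the delay.** The next lemma uses a known extremal polynomial with zero mean (see [14]).

**Lemma 5.** *Let $0<\delta<\frac12$. Let $h$ be bounded, measurable and one-signed on $\mathbb T$, vanishing for $|s|<\delta$ but not almost everywhere. Then $\hat h(n)\ne0$ for some $1\le n<1/(2\delta)$.*

*Proof.* Put $M=\lceil1/(2\delta)\rceil\ge2$ and

$$P(s)=\frac{1+\cos2\pi Ms}{\cos(\pi/M)-\cos2\pi s}.$$

The numerator has double zeros at the $M$ points $(j+\frac12)/M$. The denominator has simple zeros at two of these points and no others. So $P$ is a trigonometric polynomial of degree $M-1$ that vanishes at $M$ equally spaced points, and its mean is therefore zero. Moreover, $P>0$ almost everywhere on $|s|>1/(2M)$, and $1/(2M)\le\delta$. Hence $\int hP\ne0$, and $\hat h(n)\neq0$ for some $1\le n\le M-1$. ∎

The following estimate adapts the integral used by Elkies [7] for distinct subset sums.

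**Lemma 6.** *Let $h_1,\dots,h_D\ge0$ be bounded, with mean 1 and dissociated spectra. Suppose that $0<x\le\frac12$ and that $h_i(s)\ge\gamma_i\cos^2\big(\frac{\pi s}{2x}\big)$ for almost all $|s|<x$, where $\gamma_i>0$. Then $x\le\sqrt D/\prod_i\gamma_i$.*

*Proof.* By Lemma 4 and the inequality $\binom{2D}{D}4^{-D}\ge1/(2\sqrt D)$,

$$1=\int_{\mathbb T}\prod_ih_i\ \ge\ \prod_i\gamma_i\int_{-x}^{x}\cos^{2D}\Big(\frac{\pi s}{2x}\Big)ds=2x\binom{2D}{D}4^{-D}\prod_i\gamma_i\ \ge\ \frac{x}{\sqrt D}\prod_i\gamma_i .\qquad∎$$

*Proof of Theorem 3.* Write $D=\Delta_k$, and consider the $D$ inputs with $W_{ki}\ne0$. The delays of $\kappa_{ki}$ and $\kappa_{ik}$, together with (i), give $\psi_{ki}=1$ for $|s|<\delta$. By (ii), these gains are nonconstant, and $\delta<\frac12$. By (iii), their spectra are dissociated. The spectra are also symmetric about 0, because the gains are real.

(a) If $e^{W_{ki}}<\frac12$, put $\gamma_i=e^{-W_{ki}}$ and $h_i=\gamma_i\psi_{ki}$. Otherwise, apply Lemma 5 to $\psi_{ki}-1$ to find a frequency $1\le n_i<1/(2\delta)$ in its spectrum, and put

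$$\gamma_i=2,\qquad h_i(s)=1+\cos2\pi n_is=2\cos^2\pi n_is .$$

In both cases the spectrum of $h_i$ is contained in that of $\psi_{ki}$, and Lemma 6 applies with $x=\delta$. Since $\prod_i\gamma_i=2^{\ell_k}$, the claim follows.

(b) For $D=1$ the claim follows from $\delta<\frac12$, so let $D\ge2$. Let $n_i$ be the least positive element of the spectrum of $\psi_{ki}$. Apply Lemma 6 with $h_i=2\cos^2\pi n_is$ and $x=1/(2\max_in_i)$. This gives $\max_in_i\ge2^{D-1}/\sqrt D>1$.

Put $N=\lceil2^{D-1}/\sqrt D\rceil-1$, so that $N\ge2^{D-2}/\sqrt D$ and $2N+1\le2^D$. One of the gains, say $\psi$ with mean $\mu=e^{W_{ki}}$, satisfies $\hat\psi(n)=0$ for $1\le|n|\le N$. With the Chebyshev polynomial $T_N$, define

$$P(s)=T_N\Big(\frac{\cos\pi s}{\cos\pi\delta}\Big)^2 .$$

This is a nonnegative trigonometric polynomial of degree $N$, and $P\le1$ for $\delta\le|s|\le\frac12$. Therefore

$$|\mu-1|\int P=\Big|\int(\psi-1)P\Big|\le\mu+1 .$$

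On the other hand, $\operatorname{arcosh}(1/\cos y)\ge y$ for $0\le y<\pi/2$, and so

$$\tfrac14e^{2\pi N\delta}\le P(0)\le(2N+1)\int P .$$

Together these give $e^{2\pi N\delta}\le2^{D+2}\coth(w/2)$. Hence

$$\delta\le\frac2\pi\sqrt D\,2^{-D}\Big((D+2)\log2+\log\coth\frac w2\Big).$$

The claim follows, since $\frac2\pi(D+2)\log2\le D$ for $D\ge2$. ∎

**Details to the auxiliary neurons.** For $0<\eta<1$, let $E_\eta(x,y)=\eta^{|x-y|}$ on $\{0,1\}^2$. Up to bias terms, this is the Boltzmann factor of an edge of weight $-2\log\eta>0$. As a matrix it is invertible, and it tends to the identity as $\eta\to0$.

The core of the following construction is a restricted Boltzmann machine with three visible and two hidden units. Its range is described completely in [15]. We need only a local statement, with control of the weights.

**Lemma 7.** *Let $w_1,w_2>0$ and $T(y_0,y_1,y_2)=\exp(w_1y_0y_1+w_2y_0y_2)$. Up to a constant factor, $T$ is obtained by summing five auxiliary units out of a Boltzmann weight with the following properties. Each $y_j$ has exactly one edge, and its weight is positive. Each auxiliary unit has at most three edges. All weights exceed $-\log2$.*

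*Proof.* Join each $y_j$ to a new unit $x_j$ by $E_\eta$. It remains to give $(x_0,x_1,x_2)$ the weight $T_\eta=(E_\eta^{-1})^{\otimes3}T$, which is positive for small $\eta$. Expand $\log T_\eta$ as a multilinear polynomial. Its constant term is irrelevant, and its linear terms can be supplied by biases. The coefficients of

$$x_0x_1,\qquad x_0x_2,\qquad x_1x_2,\qquad x_0x_1x_2\tag{12}$$

tend to $(w_1,w_2,0,0)$ as $\eta\to0$.

Add two more units, with membrane potentials

$$U_1=a_1(x_0+x_1-1)+\epsilon_1x_2,\qquad U_2=1+a_2(x_0+x_2-1)+\epsilon_2x_1 .$$

Summing them out adds $\log(1+e^{U_1})+\log(1+e^{U_2})$ to the log-weight. Let $J(a_1,a_2,\epsilon_1,\epsilon_2)\in\mathbb R^4$ list the coefficients of the monomials (12) in this function. At $\epsilon_1=\epsilon_2=0$,

$$J=\Big(2\log\cosh\frac{a_1}2,\ \ \log\frac{1+e^2+2e\cosh a_2}{(1+e)^2},\ \ 0,\ \ 0\Big).$$

Each of the first two entries maps $(0,\infty)$ onto $(0,\infty)$ with positive derivative. Choose $a_1,a_2>0$ so that $J=(w_1,w_2,0,0)$. At this point,

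$$\frac{\partial J_3}{\partial\epsilon_1}=\sigma(0)-\sigma(-a_1)>0,\qquad\frac{\partial J_4}{\partial\epsilon_1}=\sigma(a_1)-2\sigma(0)+\sigma(-a_1)=0,$$

$$\frac{\partial J_4}{\partial\epsilon_2}=\sigma(1+a_2)-2\sigma(1)+\sigma(1-a_2)=\frac{\sinh1}{\cosh1+\cosh a_2}-\frac{\sinh1}{\cosh1+1}<0 .$$

So the Jacobian of $J$ is triangular and invertible. By the inverse function theorem, for small $\eta$ the coefficients of $\log T_\eta$ are attained with $a_1,a_2>0$ and $|\epsilon_1|,|\epsilon_2|<\log2$. ∎

*Proof of Theorem 4.* Take $m=2$. Split each edge of negative weight into $n_e$ parallel edges of weight $W_e/n_e>-\log2$. Write the $2\times2$ Boltzmann factor $M$ of each as

$$M=E_\eta\,\big(E_\eta^{-1}ME_\eta^{-1}\big)\,E_\eta .$$

For small $\eta$ the middle matrix is positive, and its interaction weight exceeds $-\log2$. Each of these edges is thereby replaced by a path through two new units. Now all edges at the original neurons have positive weights, and the degrees of these neurons sum to $2\sum_en_e$.

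As long as some original neuron has degree above three, apply Lemma 7 to two of its edges, with that neuron as $y_0$. This lowers its degree by one and preserves the degrees of all other existing units. Edges at original neurons keep positive weights. Each replacement leaves the marginal distribution of the existing units unchanged, and shifts biases only by constants independent of $b$.

At most $2\sum_en_e+5\cdot2\sum_en_e\le12\sum_k\ell_k$ units are added in total. The final graph has maximal degree at most three and weights above $-\log2$. Vizing's theorem gives a proper edge coloring with four colors. Theorem 2 then gives an exact network with delay $\tau/32$. ∎

**Details to sampling without clamping.**

*Proof of Theorem 5.* (a) Put $e^{b_k}=\varepsilon$ for all $k$, and let $\varepsilon\to0$. Fix $S$ with $n=|S|\ge2$, and let $x=\min\{\delta,1\}$. With probability $1-O(\varepsilon)$ there is no spike in $(-1-L,-1]$.

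Given this, consider the paths on $(-1,0]$ in which each neuron of $S$ fires once, no other neuron fires, and all $n$ spikes lie within less than $x$ of each other. None of these spikes can be influenced by another. So each occurs with intensity $\varepsilon$, and the path density is $\varepsilon^n(1-O(\varepsilon))$, uniformly over these paths. The set of admissible spike times has volume $nx^{n-1}-(n-1)x^n\ge x^{n-1}$.

On all these paths, the active set at time 0 is $S$. Under (1), this state has probability $\varepsilon^ne^{W(S)}(1-O(\varepsilon))$. Hence $x^{n-1}\le e^{W(S)}$. Taking the best $S$ gives $x\le e^{-\rho}<1$, and so $\delta=x\le e^{-\rho}$.

(b) Let $F$ be a set of edges inside $S$, and write $r(e)$ for the color of $e$. We claim that

$$\int_{\mathbb T^S}\ \prod_{e=\{i<k\}\in F}\varphi_{r(e)}(\theta_k-\theta_i)\,d\theta=m^{-|F|}.\tag{13}$$

This is clear if $F$ is empty. Otherwise, let $r$ be the smallest color in $F$. The edges of $F$ with this color form a forest, which has a leaf $v$. Average over the shifts of $\theta_v$ by $jm^{-r}$. By (11), this replaces the unique factor of color $r$ at $v$ by $1/m$, and changes no other factor. Induction on $|F|$ proves (13).

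The network satisfies (i), so Lemma 3 applies with $C=\emptyset$. Expanding (9) by means of (3) and using (13) gives the active set $S$ the weight $\exp\big(\sum_{k\in S}b_k+W(S)\big)$, as required. The delay is obtained as in Theorem 2. ∎

## References

1. Buesing L, Bill J, Nessler B, Maass W (2011) Neural dynamics as sampling: a model for stochastic computation in recurrent networks of spiking neurons. PLoS Comput Biol 7: e1002211.
2. Jonke Z, Habenschuss S, Maass W (2014) A theoretical basis for efficient computations with noisy spiking neurons. arXiv:1412.5862.
3. Petrovici MA, Schroeder A, Breitwieser O, Grübl A, Schemmel J, Meier K (2017) Robustness from structure: inference with hierarchical spiking networks on analog neuromorphic hardware. arXiv:1703.04145.
4. Zhang H, Gibeault S, Daniels MW, Talatchian P, Ebels U, et al. (2026) Stochastic Ising networks with asymmetric and time-delayed interactions. arXiv:2607.15215.
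5. Stewart CA, Sahani M (2026) Sampling on discrete spaces with temporal point processes. arXiv:2603.09089.
6. Erdős P (1956) Problems and results in additive number theory. In: Colloque sur la Théorie des Nombres, Bruxelles, 1955. pp 127–137.
7. Elkies ND (1986) An improved lower bound on the greatest element of a sum-distinct set of fixed order. J Combin Theory Ser A 41: 89–94.
8. Dubroff Q, Fox J, Xu MW (2021) A note on the Erdős distinct subset sums problem. SIAM J Discrete Math 35: 322–324.
9. Diestel R (2017) Graph Theory. 5th edition. Springer.
10. Gonzalez J, Low Y, Gretton A, Guestrin C (2011) Parallel Gibbs sampling: from colored fields to thin junction trees. In: Proceedings of AISTATS 2011.
11. Shannon CE (1949) A theorem on coloring the lines of a network. J Math Phys 28: 148–151.
12. Aadit NA, Grimaldi A, Carpentieri M, Theogarajan L, Martinis JM, et al. (2022) Massively parallel probabilistic computing with sparse Ising machines. Nat Electron 5: 460–468.
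13. Titchmarsh EC (1926) The zeros of certain integral functions. Proc London Math Soc (2) 25: 283–302.
14. Babenko AG (1984) An extremal problem for polynomials. Math Notes 35: 181–186.
15. Seigal A, Montúfar G (2018) Mixtures and products in two graphical models. J Algebr Stat 9: 1–20.
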